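# Uniqueness in horizontal nonlinear complementarity problems: a Gale–Nikaidô theorem that stops at dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of finding $y,z\ge 0$ in $\mathbb R^q$ with $G(y)+H(z)=0$ and $y^Tz=0$ is studied for $C^1$ maps such that $-H'(z)^{-1}G'(y)$ is a P-matrix for all $y,z\ge0$. This assumption is known to exclude stationary points of the least-squares reformulation that are not solutions. It is also known to give uniqueness if one of the two maps is affine. It is proved here that there is at most one solution whenever $q\le3$. For every $q\ge4$, a real-analytic problem is constructed that has infinitely many solutions, although all the minors of $-H'(z)^{-1}G'(y)$ are positive everywhere. The positive result rests on a mean value theorem for maps into $\mathbb R^3$.

**Keywords.** Horizontal complementarity, P-matrices, global univalence, Gale–Nikaidô theorem, total positivity.

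**AMS:** 90C33, 26B10, 15B48

## 1 Introduction

Let $G$ and $H$ be continuously differentiable maps from $\mathbb R^q$ into itself. The Horizontal Nonlinear Complementarity Problem (HNCP) asks for $y,z\in\mathbb R^q$ such that

$$G(y)+H(z)=0,\qquad y\ge0,\quad z\ge0,\quad y^Tz=0. \tag{1}$$

Andreani and Martínez [1] introduced this problem and solved it by applying an Inexact-Newton method, on the nonnegative orthant, to

$$F(y,z)=\begin{pmatrix}G(y)+H(z)\\ y^Tz\end{pmatrix}=0. \tag{2}$$

Their Theorem 4.1 gives a condition on the Jacobians under which a stationary point of $\|F\|^2$ on the orthant solves (1). The condition amounts to requiring that

$$M(y,z)=-H'(z)^{-1}G'(y) \tag{3}$$

be a P-matrix, that is, have positive principal minors. Since the stationary point is not known in advance, it is natural to impose the condition at all $y,z\ge0$. We ask whether the solution is then unique.

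The answer is affirmative in the two classical special cases. For affine $G$ and $H$, see [13, 14]. For $H(z)=-z$, which gives the Nonlinear Complementarity Problem, uniqueness comes from the theorem of Gale and Nikaidô [6]. See also [9, 10] and, for refinements, [7, 8]. These results concern one nonlinear map, and they do not apply to $-H^{-1}\circ G$, whose domain need not be a box. The uniqueness results of [12, 15] involve two nonlinear maps, but their hypotheses concern differences of function values instead of derivatives. We know of no earlier treatment of the question above.

The answer depends on the dimension. If $q\le3$ and (3) is a P-matrix for all $y,z\ge0$, we prove that (1) has at most one solution, with no growth condition on $G$ or $H$. If, in addition, the initial level set is bounded, the whole sequence generated by the method of [1] converges to that solution. For every $q\ge4$ uniqueness fails. We construct real-analytic maps for which (3) is totally positive everywhere and (1) has infinitely many strictly complementary solutions.

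Section 2 discusses the Jacobian condition and two cases in which the dimension plays no role. Section 3 contains the mean value theorem, which is applied to the HNCP in Section 4. The counterexamples are built in Section 5, and Section 6 contains final comments.

## 2 The Jacobian Condition

A *box* is a Cartesian product of intervals, bounded or not. Maps on a box are assumed to be $C^1$ on an open set that contains it. We write $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm.

We use the following facts (see [3, 4]). A matrix $M$ is a P-matrix if, and only if,

$$\max_i\ d_i[Md]_i>0\quad\text{for all } d\ne0. \tag{4}$$

In that case $Md>0$ for some $d>0$. Moreover, $M^T$, $M^{-1}$ and the principal submatrices of $M$ are P-matrices, and so is $\Sigma M\Sigma$ for every diagonal $\Sigma$ with diagonal entries $\pm1$.

**Assumption 2.1.** *$Y,Z\subset\mathbb R^q$ are boxes. For all $y\in Y$ and $z\in Z$, the matrix $H'(z)$ is nonsingular and $M(y,z)$ is a P-matrix.*

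This is the hypothesis of [1, Theorem 4.1], imposed on all of $Y\times Z$. That hypothesis asks that, for each $u\neq0$, there be a diagonal matrix $D(u)$ with positive diagonal such that

$$u^TH'(z)D(u)G'(y)^Tu<0. \tag{5}$$

Such a matrix exists exactly when $[H'(z)^Tu]_i[G'(y)^Tu]_i<0$ for some $i$. This forces $H'(z)$ to be nonsingular, and the substitution $d=H'(z)^Tu$ turns the condition into (4) for $M(y,z)^T$.

We say that $(G,H)$ has the *P-property* on $Y\times Z$ if, for any two distinct points $(y,z)$ and $(\bar y,\bar z)$ of $Y\times Z$,

$$G(y)+H(z)=G(\bar y)+H(\bar z)\quad\Longrightarrow\quad\max_i\ (y_i-\bar y_i)(z_i-\bar z_i)>0. \tag{6}$$

Two solutions of (1) make all the products in (6) nonpositive, so the P-property on the orthant implies uniqueness.

The Gale–Nikaidô theorem, in the form given in [6, 10], says the following. If $f'$ is a P-matrix throughout a box, then $\max_i(y_i-\bar y_i)[f(y)-f(\bar y)]_i>0$ for all $y\ne\bar y$ in the box. The next result collects what this theorem and averaging give in arbitrary dimension. We call $H$ *affine modulo* a subspace if it differs from an affine map by a map with values in that subspace.

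**Theorem 2.1.** *Under Assumption 2.1, $(G,H)$ has the P-property on $Y\times Z$ in each of the following cases:*

*(i) $H$ is affine modulo a line;*

*(ii) (5) holds on $Y\times Z$ with matrices $D(u)$ that do not depend on $(y,z)$.*

**Proof.** Take two distinct points that satisfy the equation in (6).

In case (i), the scalar Mean Value Theorem gives $H(z)-H(\bar z)=H'(\hat z)(z-\bar z)$ for some $\hat z\in Z$. Hence $z-\bar z=f(y)-f(\bar y)$, where $f=-H'(\hat z)^{-1}G$. In particular $y\ne\bar y$, and the Gale–Nikaidô theorem applies to $f$.

In case (ii), let $\bar G$ and $\bar H$ be the averages of $G'$ and $H'$ on the segments $[\bar y,y]$ and $[\bar z,z]$. Inequality (5) is bilinear in the Jacobians, so it holds for $\bar G$ and $\bar H$. Thus $\bar M=-\bar H^{-1}\bar G$ is a P-matrix and $z-\bar z=\bar M(y-\bar y)$. The result follows from (4). □

**Remark.** The additive form of (1) is essential already for $q=2$. Identify $\mathbb R^2$ with $\mathbb C$ and let $\Phi(y,z)=\exp\big((y_1-z_1)+\mathrm i(y_2-z_2)\big)-1$. Then $-\Phi_z^{-1}\Phi_y=I$ everywhere. However, all the points $(2\pi k e_2,0)$, $k=0,1,\dots$, are complementary zeros of $\Phi$.

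## 3 A Mean Value Theorem in Dimension Three

Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, and let $\operatorname{cone}\mathcal P$ be the convex cone generated by a set $\mathcal P$. Two nonempty, compact and connected sets $\mathcal A,\mathcal B$ of nonsingular $3\times3$ matrices are called *compatible* if $B^{-1}A$ is a P-matrix for all $A\in\mathcal A$ and $B\in\mathcal B$. This relation is symmetric. Throughout the section $\mathcal A$ and $\mathcal B$ are compatible.

For a nonempty set $S\subset\{1,2,3\}$, define

$$\begin{gathered}K_i(\mathcal A)=\operatorname{cone}\{Ae_i\mid A\in\mathcal A\},\\ T_S(\mathcal A)=\{Ad\mid A\in\mathcal A,\ d\ge0,\ \operatorname{supp}d\subset S\},\\ \Gamma_S(\mathcal A)=T_S(\mathcal A)\cup\bigcup_{i\in S}K_i(\mathcal A).\end{gathered} \tag{7}$$

We omit the subscript $S$ when $S=\{1,2,3\}$. If $\mathcal A$ contains the Jacobians of a map, then $T_S$ contains nonnegative combinations of partial derivatives taken at a single point. The cone $K_i$ contains averages of a single partial derivative.

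By (4) and the positivity of the diagonal entries of a P-matrix,

$$\max_{i\in S}\ [B^{-1}v]_i>0\quad\text{for all } B\in\mathcal B,\ \ 0\ne v\in\Gamma_S(\mathcal A). \tag{8}$$

The compact set $\mathcal Ae_i$ lies in the open half-space $[B^{-1}v]_i>0$, so $K_i(\mathcal A)$ is closed and pointed. The cone $T_S(\mathcal A)$ is closed too. The set $T_S(\mathcal A)\cap\mathbb S$ is connected and meets each of the connected sets $K_i(\mathcal A)\cap\mathbb S$, $i\in S$. Therefore $\Gamma_S(\mathcal A)\cap\mathbb S$ is compact and connected.

The first two lemmas show that $\Gamma(\mathcal A)$ and $-\Gamma(\mathcal B)$ meet only at the origin.

**Lemma 3.1.** *Let $\mathcal P,\mathcal Q\subset\mathbb R^3$ be compact and connected, each contained in an open half-space bounded by a plane through the origin. If $\mathcal P\cap\operatorname{cone}\mathcal Q=\emptyset$ and $\mathcal Q\cap\operatorname{cone}\mathcal P=\emptyset$, then $\operatorname{cone}\mathcal P\cap\operatorname{cone}\mathcal Q=\{0\}$.*

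**Proof.** Both cones are closed and pointed. If their intersection is not $\{0\}$, it has an extreme ray, generated by some vector $v$. Let $E$ and $\tilde E$ be the faces of $\operatorname{cone}\mathcal P$ and $\operatorname{cone}\mathcal Q$ that contain $v$ in their relative interiors.

Every extreme ray of $\operatorname{cone}\mathcal P$ contains a point of $\mathcal P$, and no such point lies in $\operatorname{cone}\mathcal Q$. So $\dim E\ge2$, and likewise $\dim\tilde E\ge2$. Since $v$ is extreme in the intersection, $\operatorname{span}E\cap\operatorname{span}\tilde E=\mathbb Rv$. Hence both faces have dimension two. We can write $E=\operatorname{cone}\{p_1,p_2\}$ and $\tilde E=\operatorname{cone}\{r_1,r_2\}$ with $p_j\in\mathcal P$ and $r_j\in\mathcal Q$.

The points $p_1$ and $p_2$ lie strictly on opposite sides of the plane $\operatorname{span}\tilde E$. By connectedness, that plane contains a point $p\in\mathcal P$. Let $\lambda$ be a linear functional with kernel $\operatorname{span}E$ that is nonnegative on $\mathcal P$. Then $\lambda(r_1)\lambda(r_2)<0$, and we may assume that $\lambda(r_1)>0$. Write $p=\alpha v+\beta r_1$. Applying $\lambda$ gives $\beta\ge0$.

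If $\alpha\ge0$, then $p\in\operatorname{cone}\mathcal Q$. If $\alpha<0$, then $\beta r_1=p-\alpha v$ is a nonzero element of $\operatorname{cone}\mathcal P$, so $r_1\in\operatorname{cone}\mathcal P$. Both conclusions contradict the hypothesis. □

**Lemma 3.2.** $\Gamma(\mathcal A)\cap(-\Gamma(\mathcal B))=\{0\}$.

**Proof.** By (8), $\Gamma(\mathcal A)\cap(-T(\mathcal B))=\{0\}$. By symmetry, $T(\mathcal A)\cap(-\Gamma(\mathcal B))=\{0\}$. Consequently $\mathcal P=\mathcal Ae_i$ and $\mathcal Q=-\mathcal Be_j$ satisfy the hypotheses of Lemma 3.1 for all $i,j$. Thus $K_i(\mathcal A)\cap(-K_j(\mathcal B))=\{0\}$. □

Now fix $B_0\in\mathcal B$. The set

$$\mathcal N_S=\{v\in\mathbb S\mid [B_0^{-1}v]_i\le0\ \text{ for all } i\in S\}$$

is connected and, by (8), disjoint from $\Gamma_S(\mathcal A)$. Let $O_S(\mathcal A)$ be the connected component of $\mathbb S\setminus\Gamma_S(\mathcal A)$ that contains $\mathcal N_S$, and let

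$$C_S(\mathcal A)=\{tv\mid t\ge0,\ v\in\overline{O_S(\mathcal A)}\}.$$

This cone is closed, but in general not convex. If $\emptyset\ne S_1\subset S$, then $\Gamma_{S_1}\subset\Gamma_S$ and $\mathcal N_S\subset\mathcal N_{S_1}$, so $C_S\subset C_{S_1}$. From now on the argument $\mathcal A$ is dropped when no confusion can arise.

Gale and Nikaidô show, by induction on the faces of the box, that increments of a map along nonnegative directions avoid the negative orthant. We follow their plan with $C_S$ in place of the orthant. The lack of convexity is handled through nearest points, as in the theory of invariant sets [2]. The required property of nearest points comes from a classical theorem of Janiszewski (see [11]):

*Let $E_1,E_2\subset\mathbb S$ be closed, with $E_1\cap E_2$ connected. If two points lie in the same component of $\mathbb S\setminus E_1$ and in the same component of $\mathbb S\setminus E_2$, then they lie in the same component of $\mathbb S\setminus(E_1\cup E_2)$.*

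**Lemma 3.3.** *Let $\xi\in\mathbb R^3$ and let $p$ be a point of $C_S$ nearest to $\xi$. For every $A\in\mathcal A$ there exists $i\in S$ such that $\langle\xi-p,Ae_i\rangle\ge0$.*

**Proof.** Write $\nu=\xi-p$ and $a_i=Ae_i$. Suppose that

$$\langle\nu,a_i\rangle<0\quad\text{for all } i\in S. \tag{9}$$

The principal submatrix of $B_0^{-1}A$ indexed by $S$ is a P-matrix. So there exists $d\ge0$, supported in $S$, such that $\|Ad\|=1$ and $[B_0^{-1}Ad]_i>0$ for all $i\in S$. The vector $n=-Ad$ belongs to $\mathcal N_S\subset O_S$, and $\langle\nu,n\rangle>0$.

If $p=0$, then $tn$ is closer to $\xi$ than $p$ for small $t>0$, which is impossible. After scaling we may therefore assume that $\|p\|=1$. Since $C_S$ is a cone, $\langle\nu,p\rangle=0$. In particular, $n\neq p$.

Let $W=\operatorname{cone}(\{p\}\cup\{-a_i\mid i\in S\})$. For small $\varepsilon>0$, the functional $\ell(v)=\langle\nu+\varepsilon p,v\rangle$ is positive on the generators of $W$. For $k=1,2,\dots$, define

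$$W_k=\{v\in\mathbb R^3\mid\operatorname{dist}(v,W)<\ell(v)/k\}.$$

This is an open convex cone. It contains $W\setminus\{0\}$, lies in the half-space $\ell>0$, and satisfies

$$W_k+W\subset W_k. \tag{10}$$

*Step 1. The set $\Lambda_k=\Gamma_S\setminus(W_k\cup\{0\})$ is path-connected.*

This set contains the convex set $\operatorname{cone}\{a_i\mid i\in S\}\setminus\{0\}$, on which $\ell<0$. So it suffices to join each $v\in\Lambda_k$ to some $a_i$, $i\in S$, inside $\Lambda_k$.

Suppose first that $v\in K_i$ with $i\in S$. The segment $[v,a_i]$ lies in $K_i\setminus\{0\}$. If $(1-t)v+ta_i$ were in $W_k$ for some $t\in[0,1)$, then (10) would give $v\in W_k$. Hence the segment lies in $\Lambda_k$.

Otherwise $v=\tilde A\tilde d$, where $\tilde A\in\mathcal A$ and $\tilde d\ge0$ is nonzero and supported in $S$. By separation, there is a linear functional $\mu$ with $\mu<0$ on $W_k$ and $\mu(v)\ge0$. Then $\mu(\tilde Ae_i)\ge0$ for some $i\in S$. The segment $[v,\tilde Ae_i]$ lies in $T_S\setminus\{0\}$ and in the half-space $\mu\ge0$, so it lies in $\Lambda_k$. It ends in $K_i$, where the previous case applies.

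*Step 2. For each $r\in(0,\|n-p\|)$ there exists $v_r\in\overline{O_S}\cap W$ with $\|v_r-p\|=r$.*

Put $E_1=\Gamma_S\cap\mathbb S$ and $E_2=\mathbb S\setminus W_k$. Their intersection is the radial projection of $\Lambda_k$, which is connected by Step 1. Since $p\in\overline{O_S}\cap W_k$, we can choose $p_k\in O_S\cap W_k$ with $\|p_k-p\|<r$.

Both $p_k$ and $n$ lie in $O_S$, and both lie in the connected set $\mathbb S\cap W_k$. By Janiszewski's theorem, they lie in one component of $(\mathbb S\cap W_k)\setminus\Gamma_S$. This component is contained in $O_S$. Being connected, it contains a point at distance $r$ from $p$. Any limit point of these points, as $k\to\infty$, can be taken as $v_r$.

*Step 3. The point $p$ is not nearest to $\xi$.*

Write $v_r=\alpha_rp+c_r$, with $\alpha_r\ge0$ and $c_r\in\operatorname{cone}\{-a_i\mid i\in S\}$. We have $c_r\ne0$, because $v_r$ and $p$ are distinct unit vectors. By (9), there exists $\gamma>0$, independent of $r$, such that

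$$\gamma\|c_r\|\le\langle\nu,c_r\rangle=\langle\nu,v_r-p\rangle\le r\|\nu\|.$$

So $c_r\to0$ and $\alpha_r\to1$ as $r\to0$. For small $r$, the point $v_r/\alpha_r$ belongs to $C_S$ and

$$\Big\|\xi-\frac{v_r}{\alpha_r}\Big\|^2=\Big\|\nu-\frac{c_r}{\alpha_r}\Big\|^2\le\|\nu\|^2-\frac{2\gamma\|c_r\|}{\alpha_r}+\frac{\|c_r\|^2}{\alpha_r^2}<\|\nu\|^2.$$

This contradicts the choice of $p$. □

We can now locate the increments of a map whose Jacobians lie in $\mathcal A$. The next theorem says that the direction of an increment either belongs to $\Gamma(\mathcal A)$ or is separated from $-B_0\mathbb R^3_+$ by $\Gamma(\mathcal A)$.

**Theorem 3.4.** *Let $0\ne\bar x\in\mathbb R^3_+$ and $X=\{x\mid0\le x\le\bar x\}$. Let $g:X\to\mathbb R^3$ be a $C^1$ map with $g'(X)\subset\operatorname{int}\mathcal A$. Then $g(\bar x)-g(0)\notin C(\mathcal A)$. In particular, $g(\bar x)\ne g(0)$.*

**Proof.** We may assume that $g(0)=0$. Let $X_S=\{x\in X\mid\operatorname{supp}x\subset S\}$. We prove, by induction on the cardinality of $S$, that

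$$\Xi_S=\{x\in X_S\setminus\{0\}\mid g(x)\in C_S\}\quad\text{is empty}. \tag{11}$$

Let $x\in X_S$ be small and nonzero. Then $g(x)=\bar Ax$, where $\bar A=\int_0^1g'(tx)\,dt$ is close to $g'(0)$ and hence lies in $\operatorname{int}\mathcal A$. The map $A\mapsto Ax$ is open, so $g(x)$ is a nonzero interior point of $T_S$. Therefore $g(x)\notin C_S$. It follows that $\Xi_S$ is compact.

Every point of $\Xi_S$ has support exactly $S$. For a singleton $S$ this is clear. Otherwise it follows from the inductive hypothesis and the inclusions $C_S\subset C_{S_1}$ for $S_1\subset S$.

Suppose that $\Xi_S\ne\emptyset$. Choose $\rho>0$ so small that all points of the compact set

$$\mathcal U=\{x\in X_S\mid\operatorname{dist}(x,\Xi_S)\le\rho\}$$

have support $S$. The continuous function $\psi(x)=\operatorname{dist}(g(x),C_S)^2$ vanishes in $\mathcal U$ exactly on $\Xi_S$. Hence, for small $\varepsilon>0$, a minimizer $x_*$ of

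$$\psi_\varepsilon(x)=\psi(x)+\varepsilon(x_1+x_2+x_3)$$

on $\mathcal U$ satisfies $\operatorname{dist}(x_*,\Xi_S)<\rho$.

Let $p$ be a point of $C_S$ nearest to $g(x_*)$. By Lemma 3.3, there exists $i\in S$ with $\langle g(x_*)-p,\,g'(x_*)e_i\rangle\ge0$. For small $t>0$ we have $x_*-te_i\in\mathcal U$ and

$$\psi(x_*-te_i)\le\|g(x_*-te_i)-p\|^2\le\psi(x_*)+o(t).$$

Thus $\psi_\varepsilon(x_*-te_i)\le\psi_\varepsilon(x_*)-\varepsilon t+o(t)$, contradicting minimality. This proves (11), and the theorem is the case $S=\{1,2,3\}$. □

## 4 Application to the HNCP

Applying Theorem 3.4 to both maps gives the horizontal version of the Gale–Nikaidô theorem.

**Theorem 4.1.** *If $q\le3$ and Assumption 2.1 holds, then $(G,H)$ has the P-property on $Y\times Z$.*

**Proof.** Appending equations $y_j-z_j=0$, we may assume that $q=3$. Suppose that two distinct points $(y,z)$ and $(\bar y,\bar z)$ satisfy the equation in (6), and that $(y_i-\bar y_i)(z_i-\bar z_i)\le0$ for all $i$. Then there is a diagonal matrix $\Sigma$, with diagonal entries $\pm1$, such that

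$$\bar x=\Sigma(y-\bar y)\ge0,\qquad\bar w=-\Sigma(z-\bar z)\ge0.$$

Define $g(x)=G(\bar y+\Sigma x)$ for $0\le x\le\bar x$, and $h(w)=H(\bar z-\Sigma w)$ for $0\le w\le\bar w$. Then

$$h'(w)^{-1}g'(x)=\Sigma\,M(\bar y+\Sigma x,\ \bar z-\Sigma w)\,\Sigma$$

is a P-matrix for all such $x$ and $w$.

Let $\mathcal A$ and $\mathcal B$ be the closed $\eta$-neighborhoods of the ranges of $g'$ and $h'$. These ranges are compact and connected, and the P-matrices form an open set. So $\mathcal A$ and $\mathcal B$ are compatible for small $\eta>0$. Fix $B_0\in\mathcal B$ and $A_0\in\mathcal A$ to define $O(\mathcal A)$ and $O(\mathcal B)$, respectively.

By hypothesis,

$$v=g(\bar x)-g(0)=-\big(h(\bar w)-h(0)\big).$$

At least one of $\bar x,\bar w$ is nonzero, so $v\ne0$ by Theorem 3.4. Hence both are nonzero. Put $O_1=O(\mathcal A)$ and $O_2=-O(\mathcal B)$. Theorem 3.4, applied to $g$ and to $h$, shows that $v/\|v\|\notin O_1\cup O_2$.

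On the other hand, the sets $\Gamma_1=\Gamma(\mathcal A)\cap\mathbb S$ and $\Gamma_2=(-\Gamma(\mathcal B))\cap\mathbb S$ are compact and connected. They are disjoint by Lemma 3.2. The set $\Gamma_2$ contains $(-B_0\mathbb R_+^3)\cap\mathbb S$, so it meets $O_1$ and is therefore contained in $O_1$. In the same way, $\Gamma_1\subset O_2$. Taking boundaries in $\mathbb S$, we get

$$\partial O_1\subset\Gamma_1\subset O_2,\qquad\partial O_2\subset\Gamma_2\subset O_1.$$

So the nonempty open set $O_1\cup O_2$ is also closed, and it equals $\mathbb S$. This is a contradiction. □

The first consequence covers (1) as well as the perturbed systems used by interior-point methods.

**Corollary 4.2.** *Let $q\le3$ and let Assumption 2.1 hold with $Y=Z=\mathbb R^q_+$. For all $b\in\mathbb R^q$ and $c\in\mathbb R^q_+$, there is at most one pair $y,z\ge0$ such that $G(y)+H(z)=b$ and $y_iz_i=c_i$ for all $i$. In particular, (1) has at most one solution.*

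**Proof.** If nonnegative numbers satisfy $y_iz_i=\bar y_i\bar z_i$, then $(y_i-\bar y_i)(z_i-\bar z_i)\le0$. Apply Theorem 4.1. □

The global convergence theorems of [1] describe limit points only. Uniqueness turns them into a statement about the whole sequence.

**Corollary 4.3.** *Under the hypotheses of Corollary 4.2, let $x_0\in\mathbb R^{2q}_+$ be such that $\{x\ge0\mid\|F(x)\|\le\|F(x_0)\|\}$ is bounded. Then (1) has exactly one solution. Algorithm 2.1 of [1], applied to (2) from $x_0$, either stops at this solution or converges to it.*

**Proof.** The algorithm stops only at a zero of $F$. If it does not stop, the norms $\|F(x_k)\|$ are nonincreasing, so the iterates are bounded. Theorems 3.1 and 3.2 of [1] give a limit point that is stationary: the first applies if the forcing parameter is eventually constant, and the second otherwise. By [1, Theorem 4.1], this point is a zero of $F$. Hence $\|F(x_k)\|\to0$ and every limit point solves (1). Corollary 4.2 completes the proof. □

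## 5 Counterexamples for $q\ge4$

A matrix is called *totally positive* if all its minors, of all orders, are positive. We construct two curves of matrices, $A(\sigma)$ and $B(\tau)$, such that $B(\tau)^{-1}A(\sigma)$ is always totally positive, while the first column of $A$ and the last column of $B$ have a common average. Lemma 3.2 rules this out in dimension three.

Fix $q\ge4$ and let $|\sigma|,|\tau|\le3/4$. Using diagonal blocks of orders $2$, $q-4$ and $2$, define

$$\begin{gathered}L(\sigma)=\begin{pmatrix}1&0\\8\sigma&1\end{pmatrix},\\[4pt] U(\sigma)=\begin{pmatrix}L(\sigma)&0&0\\0&I&0\\ \sigma L(\sigma)&0&I\end{pmatrix},\qquad V(\tau)=\begin{pmatrix}I&0&\tau L(\tau)^T\\0&I&0\\0&0&L(\tau)^T\end{pmatrix}.\end{gathered} \tag{12}$$

Observe that $V(\tau)=JU(\tau)J$, where $J$ reverses the order of the coordinates.

**Lemma 5.1.** *All leading principal minors of $N(\sigma,\tau)=V(\tau)^{-1}U(\sigma)$ are positive.*

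**Proof.** Multiplication gives

$$N(\sigma,\tau)=\begin{pmatrix}(1-\sigma\tau)L(\sigma)&0&-\tau I\\0&I&0\\ \sigma L(\tau)^{-T}L(\sigma)&0&L(\tau)^{-T}\end{pmatrix}.$$

The leading minor of order $1$ is $1-\sigma\tau$, and those of orders $2,\dots,q-2$ equal $(1-\sigma\tau)^2$. The determinant is $1$. Hence the leading minor of order $q-1$ is the $(q,q)$ entry of $N(\sigma,\tau)^{-1}=JN(\tau,\sigma)J$, which is $1-\sigma\tau$. Finally, $1-\sigma\tau\ge7/16$. □

Next we pass from leading minors to all minors by means of a strongly graded diagonal scaling, a device that goes back at least to Fisher and Fuller [5]. Let $\Pi$ be the upper triangular matrix with entries $\Pi_{ij}=\binom{j-1}{i-1}$, and let $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{q-1})$. Define

$$A(\sigma)=U(\sigma)D\Pi,\qquad B(\tau)=\varepsilon^{q-1}V(\tau)D^{-1}\Pi^{-T}. \tag{13}$$

Since $\Pi e_1=e_1$ and $\Pi^Te_q=e_q$, we have

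$$\begin{aligned}A(\sigma)e_1&=e_1+\sigma(8e_2+e_{q-1})+8\sigma^2e_q,\\ B(\tau)e_q&=e_q+\tau(8e_{q-1}+e_2)+8\tau^2e_1.\end{aligned} \tag{14}$$

**Lemma 5.2.** *If $\varepsilon>0$ is small enough, then $B(\tau)^{-1}A(\sigma)$ is totally positive for all $|\sigma|,|\tau|\le3/4$.*

**Proof.** We have $\varepsilon^{q-1}B^{-1}A=\Pi^TDND\Pi$. Let $\mathcal I,\mathcal J$ be index sets of cardinality $k$, and let $[k]=\{1,\dots,k\}$. By the Cauchy–Binet formula, the $(\mathcal I,\mathcal J)$ minor of this matrix is

$$\sum_{|\mathcal K|=|\mathcal L|=k}\varepsilon^{w(\mathcal K)+w(\mathcal L)}\det\Pi_{\mathcal K,\mathcal I}\ \det N_{\mathcal K,\mathcal L}\ \det\Pi_{\mathcal L,\mathcal J},\qquad w(\mathcal K)=\sum_{i\in\mathcal K}(i-1).$$

The function $w$ attains its minimum, $k(k-1)/2$, only at $[k]$. So the sum equals

$$\varepsilon^{k(k-1)}\Big(\det\Pi_{[k],\mathcal I}\ \det N_{[k],[k]}\ \det\Pi_{[k],\mathcal J}+O(\varepsilon)\Big),$$

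uniformly in $\sigma$ and $\tau$.

Row $i$ of $\Pi$ consists of the values of a polynomial in $j$ of degree $i-1$ with positive leading coefficient. Therefore $\det\Pi_{[k],\mathcal J}$ is a positive multiple of the Vandermonde determinant of the increasingly ordered elements of $\mathcal J$. The same applies to $\mathcal I$. Lemma 5.1 and compactness finish the proof. □

It remains to realize these matrices, up to small errors, as Jacobians.

**Theorem 5.3.** *Let $q\ge4$.*

*(a) There exist real-analytic maps $G,H:\mathbb R^q\to\mathbb R^q$, with bounded and Lipschitz Jacobians, such that $M(y,z)$ is defined and totally positive for all $y,z\in\mathbb R^q$, and such that*

$$y=ke_1+e_2+\dots+e_{q-1},\qquad z=ke_q$$

*is a strictly complementary solution of (1) for every $k=1,2,\dots$*

*(b) There exist compact boxes $Y,Z\subset\mathbb R^q_+$ with nonempty interior, and cubic polynomial maps $G,H$, each affine modulo a plane, such that $M$ is defined and totally positive on $Y\times Z$ and (1) has at least two solutions in $Y\times Z$.*

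**Proof.** Fix $\varepsilon$ as in Lemma 5.2. Let $\omega$ be a smooth function on an interval $\mathcal T\supset[0,1]$, with bounded derivative, such that

$$|\omega|\le\frac34,\qquad\int_0^1\omega(s)\,ds=0,\qquad\int_0^1\omega(s)^2\,ds=\frac18.$$

For $y_1,z_q\in\mathcal T$, define

$$\begin{aligned}\tilde G(y)&=\int_0^{y_1}A(\omega(s))e_1\,ds+\sum_{j\ne1}y_j\,A(\omega(y_1))e_j,\\ \tilde H(z)&=-\int_0^{z_q}B(\omega(s))e_q\,ds-\sum_{j\ne q}z_j\,B(\omega(z_q))e_j.\end{aligned} \tag{15}$$

By (14),

$$\tilde G(e_1)=e_1+e_q=-\tilde H(e_q). \tag{16}$$

Suppose that $|y_j|\le\delta$ for $j\ne1$ and $|z_j|\le\delta$ for $j\ne q$. Then, uniformly in $y_1$ and $z_q$,

$$\tilde G'(y)=A(\omega(y_1))+O(\delta),\qquad-\tilde H'(z)=B(\omega(z_q))+O(\delta).$$

Total positivity is an open condition, and $(\sigma,\tau)$ ranges over a compact set in Lemma 5.2. So we can fix $\delta>0$ such that $\tilde H'(z)$ is nonsingular and $-\tilde H'(z)^{-1}\tilde G'(y)$ is totally positive at all these points.

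For (b), take $\mathcal T=[0,1]$ and $\omega(s)=\sqrt{3/8}\,(2s-1)$. Let $G=\tilde G$ and $H=\tilde H$ on

$$Y=[0,1]\times[0,\delta]^{q-1},\qquad Z=[0,\delta]^{q-1}\times[0,1].$$

These maps are cubic polynomials. By (16), both $(0,0)$ and $(e_1,e_q)$ solve (1). The range of $U(\sigma)-I$ lies in the plane spanned by $8e_2+e_{q-1}$ and $e_q$, so $G$ is affine modulo that plane. The image of this plane under $J$ serves for $H$.

For (a), take $\mathcal T=\mathbb R$ and $\omega(s)=\frac12\cos2\pi s$. Let $\phi(t)=\frac\delta2\arctan t$, so that $|\phi|<\delta$ and $\phi'>0$. Define

$$\begin{aligned}G(y)&=\tilde G\big(y_1,\ \phi(y_2-1),\dots,\phi(y_{q-1}-1),\ \phi(y_q)\big),\\ H(z)&=\tilde H\big(\phi(z_1),\dots,\phi(z_{q-1}),\ z_q\big).\end{aligned}$$

These maps are real-analytic, with bounded first and second derivatives. The substitutions multiply $-\tilde H'^{-1}\tilde G'$ on each side by a diagonal matrix with positive diagonal, which preserves total positivity.

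At the points listed in (a), periodicity and (16) give

$$G(y)=\tilde G(ke_1)=k(e_1+e_q)=-\tilde H(ke_q)=-H(z).$$

These points also satisfy $y,z\ge0$, $y^Tz=0$ and $y+z>0$. □

**Remark.** The problem in (a) satisfies the hypotheses of both Theorems 4.1 and 4.4 of [1]. Every stationary point of (2) is a solution. At each listed solution, the matrix formed by the first $q-1$ columns of $G'$ and the last column of $H'$ is nonsingular, because the leading minor of order $q-1$ of $M$ is positive. So each of these infinitely many solutions has the Strong Local Unicity property of [1].

Part (b) shows that, for $q\ge4$, the line in Theorem 2.1(i) cannot be replaced by a plane. This remains so when the same restriction is also placed on $G$.

## 6 Conclusions

For linear complementarity problems and for the Nonlinear Complementarity Problem, the P-matrix condition on the Jacobian has two effects. It makes stationary points of the least-squares reformulation solutions, and it makes the solution unique. For the HNCP the first effect holds in every dimension, by [1]. We have shown that the second holds for all $C^1$ data if, and only if, $q\le3$.

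The proof of uniqueness uses the geometry of the two-dimensional sphere, through Lemma 3.1 and Janiszewski's theorem. The counterexamples show that this restriction belongs to the problem itself, and that strengthening the P-matrix condition to total positivity does not remove it. In higher dimensions an additional hypothesis is needed, such as one of those in Theorem 2.1.

Our polynomial counterexample satisfies the Jacobian condition on a product of compact boxes, and the one that satisfies it globally is not polynomial. We do not know whether uniqueness can fail for polynomial $G$ and $H$ that satisfy the condition on the whole orthant.
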